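# Adaptive confidence bands that match the smallest fixed band in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band is a narrow envelope that contains a given fraction of a population of time series. Its area is conjectured to be hard to approximate within a polynomial factor, and its width is NP-hard to approximate within any factor below 2. We show that both losses vanish if each interval may depend on the earlier values of the series, and if a series may be outside at a bounded number of time points. Given samples from an arbitrary distribution of series of length $m$ and a slack $\gamma$, we find in $\mathrm{poly}(m,1/\gamma)$ time an adaptive band whose area never exceeds that of the best fixed band with coverage $\delta$. With probability at least $\delta-\gamma$, a new series is outside our band at only $O(1/\gamma)$ time points, regardless of $m$. The same holds for the width. In time $(m/\gamma)^{O(p)}$ the number of such points drops to $O(p\gamma^{-1/p})$. For the area, we prove that statistical query algorithms need both relaxations and that the exponent $1/p$ is optimal up to a constant factor. Finally, we give a simple online algorithm that loses a factor of $1+\epsilon$ in area and redraws its band only when the series is outside it.

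## 1 Introduction

Confidence bands describe what a normal time series looks like, and they are used to flag abnormal ones. A smaller band is more informative, so we would like to compute the smallest band at a given confidence level.

Korpela et al. [2] formalized this task and proved it NP-hard. Tatti [1] studied its approximability for $n$ input series. He gave a $(\sqrt n+1)$-approximation for the area and showed that a factor of roughly $n^{1/4}$ is unavoidable under a conjecture of Chlamtáč et al. [4]. For the maximum width he showed that the best possible factor is 2, unless $\mathbf P=\mathbf{NP}$.

These barriers concern bands that are drawn once. When we monitor a new series, however, its values arrive one by one, and the interval for time $i$ is not needed before time $i$. In this paper we let that interval depend on the earlier values, as in one-step-ahead forecasting [6]. We also allow a few *misses*, that is, time points at which the series is outside the band, as in [3, 5].

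Our main result is that these two relaxations remove the approximation factor entirely. For any distribution of series of length $m$, we can learn in $\mathrm{poly}(m,1/\gamma)$ time an adaptive band whose area is at most that of the best fixed band with coverage $\delta$. A new series has $O(1/\gamma)$ misses with probability at least $\delta-\gamma$. The number of misses does not depend on $m$, and we assume nothing about the dependence between time points. More generally, if the fixed band is itself allowed $\ell$ misses, then $O((\ell+p)\gamma^{-1/p})$ misses suffice in time $(m/\gamma)^{O(p)}$. We obtain the same guarantee for the width.

The proof has two parts. We first learn a forecaster whose errors obey the moment bounds of a martingale, simultaneously for exponentially many sums, one for each fixed band. We then show that a band built from these forecasts is either small enough, or it yields a much better estimate of the optimal band, with which we can start again.

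Next, we prove lower bounds for the area in the statistical query model. With polynomial resources, fixed bands need almost linearly many misses. With resources $m^{O(p)}$, adaptive bands need $\gamma^{-\Omega(1/p)}$ misses.

Finally, we show that very little adaptivity is needed if we accept a factor of $1+\epsilon$ in area. A deterministic online algorithm, which needs a nearly linear number of training series, redraws its band only after a miss.

We define the problems in Section 2 and construct the forecaster in Section 3. Sections 4 and 5 treat the area and the width. The lower bounds are in Section 6 and the online algorithm is in Section 7. We discuss earlier work in Section 8 and open questions in Section 9.

## 2 Preliminaries and problem definitions

A time series is a vector $t\in\mathbb R^m$, where $m\ge2$. We can draw independent series from an unknown distribution $P$. Operations on real numbers have unit cost.

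A *fixed band* $B=(B_1,\dots,B_m)$ is a sequence of closed intervals. Writing $|\cdot|$ for length, we define its area, its width and its number of misses by
$$s_1(B)=\sum_i|B_i|,\qquad s_\infty(B)=\max_i|B_i|,\qquad \mathrm{miss}(B,t)=\#\{i: t_i\notin B_i\}.$$
For two fixed bands we write $|J\setminus B|=\sum_i|J_i\setminus B_i|$ and $\mathrm{dist}(J,B)=|J\setminus B|+|B\setminus J|$.

An *adaptive band* $I$ is a rule that computes the interval $I_i$ from $t_{<i}=(t_1,\dots,t_{i-1})$. Running it on $t$ produces a fixed band $I(t)$. We set $\mathrm{miss}(I,t)=\mathrm{miss}(I(t),t)$. The scores $s_1(I)$ and $s_\infty(I)$ are the worst-case scores of $I(t)$ over all $t$.

Let $0<\gamma<\delta\le1$ and $0\le\ell\le m$. A fixed band $B$ is *feasible* if $P(\mathrm{miss}(B,t)\le\ell)\ge\delta$. This is the constraint of [3], and $\ell=0$ gives the population version of the constraint in [1, 2].

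**Problem 1 (AdaSum).** Find an adaptive band $I$ such that $P(\mathrm{miss}(I,t)\le L)\ge\delta-\gamma$ and $s_1(I)\le s_1(B^*)$, where $B^*$ is a feasible band with the smallest area.

**Problem 2 (AdaInf).** Do the same with $s_\infty$ in place of $s_1$.

Our goal is to solve these problems with a small $L$. The proofs use only that $B^*$ is feasible. Note that the guarantee concerns new series, so memorizing the sample does not help.

We begin with two routine reductions. Set $g=\gamma/8$. Draw $\lceil(2m/g)\ln(200m)\rceil$ series, and let the *grid* $G_i$ consist of their values at time $i$. A *grid interval* has its endpoints in $G_i$. The first $\lceil5/\gamma\rceil$ of these series are the *seeds*.

**Lemma 1.** *With probability at least $0.98$ there is a band $B$ of grid intervals that contains a seed $x$, has $|B_i|\le|B_i^*|$ for all $i$, and satisfies $P(\mathrm{miss}(B,t)\le2\ell)\ge\delta-g$.*

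*Proof.* Let $B'_i$ be the convex hull of $G_i\cap B_i^*$, or any grid point if this set is empty. Suppose that $B_i^*$ has mass at least $g/(2m)$ under the law of $t_i$. Take its shortest closed initial segment and its shortest closed final segment having at least this mass. There are at most $2m$ such segments in total, and with probability at least $0.99$ each contains a grid point. Then $P(t_i\in B_i^*\setminus B_i')\le g/m$ for every $i$, so $P(\mathrm{miss}(B',t)\le\ell)\ge\delta-g$.

With probability at least $1-e^{-5}>0.99$, some seed $x$ has at most $\ell$ misses in $B^*$, and hence in $B'$. At these times replace $B_i'$ with $\{x_i\}$. The result is $B$. ∎

Through Section 5 we fix this unknown band $B$, and we call $t$ *normal* if $\mathrm{miss}(B,t)\le 2\ell$.

**Lemma 2.** *Let $s$ be $s_1$ or $s_\infty$. Suppose that one of $N$ given adaptive bands satisfies*
$$P\big(s(I(t))\le s(B),\ \mathrm{miss}(I,t)\le L\big)\ge\delta-3g.\tag{1}$$
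*Then $O(\gamma^{-2}\log 2N)$ new samples suffice to solve the corresponding problem with probability at least $0.99$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, we can estimate $P(s(I(t))\le a,\ \mathrm{miss}(I,t)\le L)$ within $\gamma/4$ for all candidates $I$ and all $a$. Among the pairs $(I,a)$ with estimate at least $\delta-3\gamma/4$, select one with the smallest $a$. Then $a\le s(B)$ and the true probability is at least $\delta-\gamma$. Modify $I$ to output single points once its next interval would raise the score above $a$. This does not affect the series with $s(I(t))\le a$. ∎

## 3 Forecasts with martingale moments

If we knew the conditional law of $t_i$ given $t_{<i}$, our forecast errors would form a martingale, and their sums would be concentrated. We cannot learn these laws from polynomially many samples. In this section we show that we can still obtain the concentration.

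The points of $G_i$ and the open gaps around them partition the line into a set $\Sigma_i$ of at most $K$ *cells*. We identify $t_i$ with its cell. A *forecaster* computes from $t_{<i}$ a distribution $q_i$ on $\Sigma_i$. We write $q_i(f)$ for the mean of a function $f$ under $q_i$.

A *test* at time $i$ is an efficient rule that computes a function $f:\Sigma_i\to[-1,1]$ from $q_1,\dots,q_i$. The rule need not be continuous. Assume that we are given at most $M$ tests for each time. A *selection* picks one test $f_i$ for each $i$, and its *error* is
$$Z=\sum_i\big(f_i(t_i)-q_i(f_i)\big).$$
The selection has *variance at most $\nu$* if $\sum_iq_i(f_i^2)\le\nu$ for every sequence of forecasts. Note that there may be $M^m$ selections.

**Proposition 1.** *Let $k\ge1$ be an integer, $\nu\ge k$, and $\beta>0$. In time $(mKM\nu)^{O(k)}\log(2/\beta)$ we can learn a forecaster with the following property, with probability at least $1-\beta$. Every selection with variance at most $\nu$ satisfies*
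$$P(|Z|\ge z)\le2\left(\frac{22k\nu}{z^2}\right)^k\quad\text{for all }z>0.$$
*The forecaster can be evaluated within the same time bound.*

For the proof, give each test $f$ at time $j$ two variables,
$$d_f=f(t_j)-q_j(f)\in[-2,2]\qquad\text{and}\qquad v_f=q_j(f^2)\in[0,1].$$
Let $\mathcal M_i$ be the set of monomials of degree at most $2k$ in the variables of times $1,\dots,i$. There are at most $(2mM+1)^{2k}$ of them. Once $t_{<i}$ and $q_1,\dots,q_i$ are given, a monomial $\mu\in\mathcal M_i$ is a function on $\Sigma_i$ bounded by $4^k$. We need the following lemma, which uses the standard multicalibration loop [10, 11].

**Lemma 3.** *Let $0<\tau<1$. In time $(mKM)^{O(k)}\tau^{-O(1)}\log(2/\beta)$ we can learn, with probability at least $1-\beta$, a forecaster such that $|\mathbb E_P[\mu(t_i)-q_i(\mu)]|\le\tau$ for all $i$ and all $\mu\in\mathcal M_i$.*

*Proof.* We construct $q_1,\dots,q_m$ in order and never change an earlier forecast. Start with a uniform $q_i$. Using fresh samples, estimate all the expectations for $\mathcal M_i$ within $\tau/4$. If every estimate is at most $3\tau/4$ in absolute value, proceed to time $i+1$.

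Otherwise we have a monomial $\mu$ and a sign $\sigma$ with $\sigma\,\mathbb E_P[\mu(t_i)-q_i(\mu)]\ge\tau/2$. Replace $q_i$ with the Euclidean projection of $q_i+\eta\sigma\mu$ onto the simplex, where $\mu$ is evaluated with the current $q_i$ and $\eta=\tau/(2K16^k)$.

Let $\mathbf e(t_i)$ be the unit vector of the cell $t_i$. Projection does not increase the distance to $\mathbf e(t_i)$. Hence $\mathbb E_P\|q_i-\mathbf e(t_i)\|^2$, which lies in $[0,2]$, decreases by at least
$$\eta\tau-\eta^2K16^k=\frac{\tau^2}{4K16^k}.$$
Thus there are at most $8K16^k/\tau^2$ updates for each $i$. Hoeffding's inequality and a union bound give the sample size. To evaluate the forecaster on a series, we replay the updates for $i=1,\dots,m$ and store the variables of each completed time. ∎

*Proof (of Proposition 1).* Apply Lemma 3 with $\tau=1/(mC)$, where $C=(m^2+16k^2+6k\nu+6km)^k$. Fix a selection with variance at most $\nu$, and denote its variables by $d_j$ and $v_j$. Define
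$$Z_i=\sum_{j\le i}d_j,\qquad R_i=16k^2+6k\Big(\nu-\sum_{j\le i}v_j\Big),\qquad\Phi_i=(Z_i^2+R_i)^k.$$
The function $\Phi_i$ is a linear combination of monomials in $\mathcal M_i$, and the absolute values of the coefficients sum to at most $C$. Therefore
$$\mathbb E_P\Phi_i\le\mathbb E_P\,q_i(\Phi_i)+1/m.\tag{2}$$

We claim that $q_i(\Phi_i)\le\Phi_{i-1}$. Note that $R_i\ge16k^2$ and that $R_i$ does not depend on $t_i$. Put $T=Z_{i-1}^2+R_i$ and $h(d)=((Z_{i-1}+d)^2+R_i)^k$. For $|d|\le2$ we have
$$(Z_{i-1}+d)^2+R_i\le(\sqrt T+2)^2\le T\left(1+\tfrac1{2k}\right)^2,$$
and so
$$h''(d)\le4k^2\big((Z_{i-1}+d)^2+R_i\big)^{k-1}\le12k^2T^{k-1}.$$
Since $q_i(d_i)=0$ and $q_i(d_i^2)\le v_i$, Taylor's theorem gives
$$q_i(\Phi_i)\le T^k+6k^2T^{k-1}v_i\le(T+6kv_i)^k=\Phi_{i-1}.$$

Together with (2), this yields $\mathbb E_PZ^{2k}\le\mathbb E_P\Phi_m\le\Phi_0+1\le2(22k\nu)^k$. Markov's inequality completes the proof. ∎

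## 4 Discovering adaptive bands minimizing $s_1$

In this section we solve AdaSum. Fix an integer $1\le p\le1/\gamma$ and set
$$k=3p,\qquad\rho=g^{1/k},\qquad V=7040(k+\ell)/\rho^3=O\big((\ell+p)\gamma^{-1/p}\big).$$
Given a seed $x$, let $\mathcal I_i$ be the family of grid intervals containing $x_i$. It is closed under unions and intersections.

A natural rule is to charge a price $\lambda$ per unit of length and to select the interval with the best forecast probability net of its cost. A high price saves area, but it may cause about $\lambda s_1(B)$ misses. To avoid this, we keep a *reference band* $J$ with $J_i\in\mathcal I_i$, and a guess $D$ of its distance from $B$. Once we have removed area $3D$ from $J$, we have saved enough and we remove no more. The number of misses then depends on $\lambda D$ instead.

> **Algorithm 1:** Refine$(J,D)$, an adaptive band
>
> 1. $\lambda\leftarrow V/D$.
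> 2. For $i=1,\dots,m$:
>    - if $\sum_{j<i}|J_j\setminus I_j|\ge3D$, then $F_i\leftarrow J_i$, else $F_i\leftarrow\{x_i\}$;
>    - $I_i\leftarrow$ the interval $H\in\mathcal I_i$ with $H\supseteq F_i$ that maximizes $q_i(H)-\lambda|H|$, with ties broken in a fixed order;
>    - output $I_i$ and observe $t_i$.

It remains to specify the tests on which the forecaster is trained. For $C\in\mathcal I_i$, let $E_i(C)=I_i\setminus(C\cup F_i)$. Comparing $I_i$ with $I_i\cap(C\cup F_i)$ and with $I_i\cup C$ shows that
$$\lambda|E_i(C)|\le q_i(E_i(C))\qquad\text{and}\qquad q_i(C\setminus I_i)\le\lambda|C\setminus I_i|.\tag{3}$$
Call time $i$ *active* if $\sum_{j<i}|I_j\setminus J_j|\le2D$. For each $C\in\mathcal I_i$ we use the two tests
$$e_{i,C}=\mathbf 1[i\text{ is active}]\,\frac{\lambda|E_i(C)|}{q_i(E_i(C))}\,\mathbf 1_{E_i(C)}\qquad\text{and}\qquad f_{i,C}=\mathbf 1_{C\setminus I_i},$$
where $0/0=0$. By (3), both take values in $[0,1]$. To *train* Refine$(J,D)$ is to apply Proposition 1 to these tests with $\nu=5V$.

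We obtain new reference bands by running Refine on random series.

> **Algorithm 2:** FindAdaSum
>
> 1. Draw the grid and the seeds. Set $h\leftarrow\lceil\ln m/\ln(1/\rho)\rceil$.
> 2. Draw batches $Y_1,\dots,Y_{2h}$ of $\lceil5/g\rceil$ series each.
> 3. For each seed $x$ and each positive length $w$ of a grid interval:
>    - start a list with the pair $(\{x\},mw)$, where $\{x\}$ is the band of single points $x_i$;
>    - in round $j=1,\dots,2h$, for each $y\in Y_j$ and each pair $(J,D)$ listed before this round, add the pair $(I(y),\rho D)$, where $I=\text{Refine}(J,D)$;
>    - train each pair with fresh samples when it enters the list.
> 4. For each listed pair and each $i$, form a candidate from Refine$(J,D)$ by reporting $\{x_i\}$ in place of $I_i$. Add the bands $\{x\}$ as candidates.
> 5. Select among the candidates by Lemma 2 with $L=6V+1$.

The following is our main result.

**Proposition 2.** *For every distribution $P$, FindAdaSum solves AdaSum with $L=O((\ell+p)\gamma^{-1/p})$, with probability at least $0.9$. Its running time, its sample size and the time needed to evaluate its output are $(m/\gamma)^{O(p)}$.*

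For $\ell=0$, the choice $p=1$ gives $O(1/\gamma)$ misses in polynomial time. The choice $p=\lceil\ln(1/\gamma)\rceil$ gives $O(\log(2/\gamma))$ misses, and the time is still polynomial for a constant $\gamma$.

The proof rests on the next lemma. Let $x$ be the seed from Lemma 1, and call a pair $(J,D)$ *valid* if $\mathrm{dist}(J,B)\le D$.

**Lemma 4.** *Let $(J,D)$ be valid and suppose that the training of $I=\mathrm{Refine}(J,D)$ succeeds. Outside a set of probability at most $g$, every normal series $t$ satisfies $\mathrm{miss}(I,t)\le6V$, and*
$$s_1(I(t))\le s_1(B)\qquad\text{or}\qquad\mathrm{dist}(I(t),B)\le\rho D.$$

*Proof.* Consider the selections $e_i=e_{i,B_i}$ and $f_i=f_{i,B_i}$, and write $E_i=E_i(B_i)$. We first bound their variances. At an active time,
$$q_i(e_i^2)\le q_i(e_i)=\lambda|E_i|\le\lambda|J_i\setminus B_i|+\min(1,\lambda|I_i\setminus J_i|).$$
The lengths $|I_i\setminus J_i|$ before the last active time sum to at most $2D$. Hence $\sum_i q_i(e_i^2)\le V+2V+1\le5V$. Similarly, (3) gives
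$$q_i(f_i^2)=q_i(f_i)\le\lambda|B_i\setminus J_i|+\min(1,\lambda|J_i\setminus I_i|).$$
The lengths $|J_i\setminus I_i|$ vanish after their sum reaches $3D$. Hence $\sum_iq_i(f_i)\le V+3V+1\le5V$.

Let $z=\rho V/4$. By Proposition 1, both errors are below $z$ in absolute value, except with probability
$$4\left(\frac{1760k}{\rho^2V}\right)^k\le4(\rho/4)^k\le g.$$
Fix a normal $t$ for which both errors are below $z$, and note that $2\ell\le z$. A miss of $I$ is either a miss of $B$ or a time with $f_i(t_i)=1$. Thus $\mathrm{miss}(I,t)\le2\ell+5V+z\le6V$.

The test $e_i$ vanishes on $B_i$, so $\sum_ie_i(t_i)\le2\ell$. Consequently,
$$\sum_{i\text{ active}}|E_i|=\frac1\lambda\sum_iq_i(e_i)\le\frac{2\ell+z}{\lambda}\le\frac{\rho D}2.\tag{4}$$
Since $F_i\subseteq J_i$, we have $I_i\setminus J_i\subseteq E_i\cup(B_i\setminus J_i)$. So the lengths $|I_i\setminus J_i|$ at the active times sum to at most $\rho D/2+D\le2D$. The active times form a prefix, and a proper prefix would have a sum above $2D$. Therefore all times are active and $|I(t)\setminus J|\le2D$.

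If $|J\setminus I(t)|\ge3D$, then
$$s_1(I(t))=s_1(J)+|I(t)\setminus J|-|J\setminus I(t)|\le(s_1(B)+D)+2D-3D=s_1(B).$$
Otherwise $F_i=\{x_i\}\subseteq B_i$ for all $i$, and (4) states that $|I(t)\setminus B|\le\rho D/2$. If in addition $s_1(I(t))>s_1(B)$, then $|B\setminus I(t)|<|I(t)\setminus B|$, and the distance is at most $\rho D$. ∎

*Proof (of Proposition 2).* A round multiplies the size of a list by at most $\lceil5/g\rceil+1\le g^{-2}$. So a list has at most $g^{-4h}\le m^{4k}g^{-4}$ pairs. Choose $\beta$ so that all the trainings succeed with probability at least $0.99$. The time bound follows from Proposition 1.

Assume that the event of Lemma 1 holds. If $s_\infty(B)=0$, then the candidate $\{x\}$ satisfies (1). Otherwise consider the list for $x$ and $w=s_\infty(B)=|B_{i^*}|$. Its first pair is valid, because $s_1(B)\le mw$. Call a pair *final* if its candidate for time $i^*$ satisfies (1). This candidate has at most one more miss than Refine, and its area is no larger. Lemma 4 has two consequences.

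First, a valid pair with $D\le w$ is final. Indeed, if $\mathrm{dist}(I(t),B)\le\rho D$, then
$$\sum_{i\ne i^*}|I_i|\le s_1(B)-w+\rho D\le s_1(B),$$
so the candidate is small enough in both cases of the lemma.

Second, if a valid pair is not final, then $P(\mathrm{dist}(I(t),B)\le\rho D)>g$. Otherwise the first case of the lemma would hold, with at most $6V$ misses, on a set of probability at least $\delta-3g$. A new batch therefore produces a valid pair $(I(y),\rho D)$ with probability at least $1-e^{-5}>0.99$.

Call a round *unlucky* if the earlier trainings have succeeded, no listed pair is final, and the round fails to reduce the smallest $D$ among the valid pairs. The expected number of unlucky rounds is at most $0.02h$, so with probability at least $0.98$ there are at most $h$ of them. After $h$ reductions we have a valid pair with $D\le mw\rho^h\le w$. Hence, if the trainings succeed and at most $h$ rounds are unlucky, the list contains a final pair and Lemma 2 applies. The failure probabilities add up to at most $0.06$. ∎

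## 5 Discovering adaptive bands minimizing $s_\infty$

The width is easier, since we need no reference bands. For each length $w\ge0$ of a grid interval, we form the candidate that outputs the grid interval $I_i$ of length at most $w$ with the largest probability $q_i(I_i)$.

Here we call time $i$ active if $\sum_{j<i}q_j(I_j^c)<V$, where $I_j^c$ is the complement of $I_j$ and $V$ is as before. At an active time the tests are
$$a_i=\mathbf 1_{I_i^c}\qquad\text{and}\qquad f_{i,C}=\mathbf 1_{C\setminus I_i}-\frac{q_i(C\setminus I_i)}{q_i(I_i\setminus C)}\,\mathbf 1_{I_i\setminus C},$$
for all grid intervals $C$ with $|C|\le w$. The ratio lies in $[0,1]$ by the choice of $I_i$. At other times the tests are zero. We train the forecaster by Proposition 1 with $k=p$ and $\nu=4V$, and select among the candidates by Lemma 2 with $L=V/2$. We call this algorithm FindAdaInf.

**Proposition 3.** *For every distribution $P$, FindAdaInf solves AdaInf with $L=O((\ell+p)\gamma^{-1/p})$ in time $(m/\gamma)^{O(p)}$, with probability at least $0.9$.*

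*Proof.* Consider $w=s_\infty(B)$ and the selections $a_i$ and $f_i=f_{i,B_i}$. At an active time, $q_i(f_i)=0$ and $q_i(f_i^2)\le2q_i(I_i^c)$. So both selections have variance at most $2(V+1)\le4V$. Both errors are below $V/4$ in absolute value, except with probability $4(1408p/V)^p\le g$.

Fix a normal $t$ for which this holds, and let $X$ be its number of misses at the active times. At such a time, $a_i\le f_i+\mathbf 1_{B_i^c}$ pointwise. Hence $X\le V/4+2\ell\le V/2$. The error bound for $a_i$ now gives $\sum_{i\text{ active}}q_i(I_i^c)\le X+V/4<V$. So all times are active and $\mathrm{miss}(I,t)\le V/2$. Thus the candidate satisfies (1). ∎

## 6 Lower bounds

Slack and misses alone do not remove the barriers of [1]. Take an instance with $n$ series, of which $n'$ must be covered, including a seed. Let $P$ put half of its mass on the seed and spread the rest evenly over all $n$ series. Set $\delta=\frac12+\frac{n'}{2n}$ and $\gamma=\frac1{4n}$, and concatenate $n^2L$ copies of every series, where $1\le L\le\mathrm{poly}(1/\gamma)$. A fixed band that attains coverage $\delta-\gamma$ with $L$ misses accepts at least $n'$ series, including the seed. Their misses touch at most $nL$ copies. The cheapest remaining copy solves the original instance with the same approximation ratio, up to a factor of $n/(n-1)$.

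Next we prove unconditional bounds that hold for a constant slack and also cover adaptive bands. A *statistical query* with tolerance $\tau$ [15] is a function $\varphi$ from series to $[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_P\varphi$. We also let the algorithm inspect a limited number of sampled series, and we do not limit its computation.

On 0/1 data, FindAdaSum fits this model. The grid is $\{0,1\}$, the seeds and batches contain $O(p\gamma^{-1}\log m)$ series, and all other samples serve only to estimate expectations.

**Proposition 4.** *Fix $0<\delta<1$, integers $k,a\ge1$, and a prime $r$ that is large enough in terms of $\delta$ and $k$. Let $\ell=0$, $\gamma=(1-\delta)r^{-k}/2$ and $m=r^2N^a$, where $N\to\infty$ is a multiple of 4. Suppose that an algorithm inspects at most $\sqrt N$ series and makes at most $N^{k/6}$ queries with tolerance $N^{-k/6}$. Assume that either*

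1. *$a=1$, the output is an adaptive band, and $L\le r/4$; or*
2. *the output is a fixed band and $L\le rN^{a-1}/4$.*

*Then there are a distribution $P$ on $\{0,1\}^m$ with a feasible band of area $m/r$, and valid answers to the queries, for which the output satisfies both $s_1(I)\le m/16$ and $P(\mathrm{miss}(I,t)\le L)\ge\delta-\gamma$ with probability only $o(1)$.*

Consider algorithms that make $m^p$ queries with tolerance $m^{-p}$. Case 1 with $k=7p$ shows that they need $\Omega(\gamma^{-1/(7p)})$ misses, even if the area may exceed the optimum by a factor of the same order. So the exponent in Proposition 2 is optimal up to a constant factor. Case 2 with $k=7pa$ shows that, for some constant slack, fixed bands need $\Omega(m^{1-1/a})$ misses.

The construction is a planted constraint satisfaction problem in the style of [16]. We split the time axis into $r$ blocks indexed by the field $\mathbb F_r$. A block has $rN$ *positions* $(v,c)\in[N]\times\mathbb F_r$, and a position consists of $R=N^{a-1}$ time points. In each block $j$, a series equals 1 at one position $(v_j,c_j)$, its *spike*, and 0 elsewhere. Under $P_0$ the spikes are independent and uniform.

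**Lemma 5.** *In both cases of Proposition 4, a band with $s_1(I)\le m/16$ satisfies $P_0(\mathrm{miss}(I,t)\le L)\le e^{-r/8}$.*

*Proof.* In Case 1, call a block *cheap* if it has no miss and the area spent in it is below $rN/4$. Condition on the earlier blocks, run the band on zeros through the current block, and list the positions whose interval contains 1. In a cheap block the spike is at a listed position, and every earlier listed interval contains both 0 and 1. So the spike is among the first $rN/4$ listed positions, which has probability at most $1/4$. A series with at most $r/4$ misses has at least $r/2$ cheap blocks, because at most $r/4$ blocks can have area $rN/4$ or more. The Azuma–Hoeffding inequality gives the bound.

In Case 2, we may assume that some series in the support has at most $L$ misses. Then at most $L+rR$ intervals exclude 0. So at most $m/16+L+rR\le m/8$ intervals contain 1. Call a position *covered* if at least half of its intervals contain 1. At most a quarter of all positions are covered. An uncovered spike causes more than $R/2$ misses, so a series with at most $rR/4$ misses has at least $r/2$ covered spikes. Hoeffding's inequality gives the bound. ∎

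*Proof (of Proposition 4).* Choose $\sigma_j(v)\in\mathbb F_r$ independently and uniformly for all $j$ and $v$. Define $P_\sigma$ as follows. Draw the $v_j$ independently and uniformly, draw a uniform polynomial $\pi$ over $\mathbb F_r$ of degree below $k$, and set $c_j=\sigma_j(v_j)+\pi(j)$.

Let $P$ be the mixture that gives weight $\omega=(1-\delta)/(1-r^{-k})$ to $P_\sigma$ and the rest to the zero series. Consider the band that is $[0,1]$ at the positions $(v,\sigma_j(v))$ and $\{0\}$ elsewhere. It has area $m/r$. It contains the zero series and all series with $\pi=0$, so its coverage is $\delta$.

Let $\chi(y)=e^{2\pi\mathrm iy/r}$ be the standard character of $\mathbb F_r$. Let $\mathcal C^\perp\subseteq\mathbb F_r^r$ consist of the vectors orthogonal to the value vectors of all polynomials of degree below $k$. Any $k$ values of our random polynomial are independent and uniform, so a nonzero $\xi\in\mathcal C^\perp$ has at least $k+1$ nonzero entries. The density of $P_\sigma$ with respect to $P_0$ is $\sum_{\xi\in\mathcal C^\perp}\chi(\xi\cdot(c-\sigma(v)))$, where $\sigma(v)=(\sigma_j(v_j))_j$. Hence, for a query $\varphi$,
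$$\mathbb E_{P_\sigma}\varphi-\mathbb E_{P_0}\varphi=\sum_{\xi\in\mathcal C^\perp\setminus\{0\}}A_\xi,\qquad A_\xi=\mathbb E_{P_0}\big[\varphi\cdot\chi(\xi\cdot(c-\sigma(v)))\big].$$

Condition on the random bits of the algorithm, on the inspected series, and on the entries of $\sigma$ that generated them. At most $\sqrt N$ entries per block are exposed, and the other entries remain independent and uniform. For a fixed $\varphi$, expanding the square gives
$$\mathbb E_\sigma|A_\xi|^2\le\mathbb E_{v,v'}\big|\mathbb E_\sigma\,\chi(\xi\cdot(\sigma(v')-\sigma(v)))\big|\le\left(\frac{\sqrt N+1}{N}\right)^{k+1}.$$
The last step holds because the inner expectation vanishes unless, for every $j$ with $\xi_j\ne0$, the index $v_j$ is exposed or equals $v_j'$. The number of vectors $\xi$ is a constant. By Markov's inequality, the two expectations of $\varphi$ differ by more than $N^{-k/6}$ with probability $O(N^{k/3-(k+1)/2})$.

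Now answer every query as if $P_0$ stood in place of $P_\sigma$. Under our conditioning, this determines all the queries and the output $I$. Append the indicator of $\mathrm{miss}(I,t)\le L$ as one more query. By the union bound, all these answers are valid with probability $1-O(N^{-1/2})$, and the two expectations of the last query differ by at most $N^{-k/6}$. In that event, if $s_1(I)\le m/16$, Lemma 5 gives
$$P_\sigma(\mathrm{miss}(I,t)\le L)\le e^{-r/8}+N^{-k/6}\le r^{-k}/3.$$
The coverage under $P$ is then at most $\delta-\frac23\omega r^{-k}<\delta-\gamma$. Let the oracle give these answers whenever they are valid, and the true expectation otherwise. Averaging over $\sigma$ proves the claim. ∎

## 7 Bands that are redrawn only after a miss

The band of Section 4 may react to every observation, and its polynomial bounds have a high degree. Both drawbacks can be avoided at the cost of a factor $1+O(\epsilon)$ in area. In this section the series form an arbitrary sequence, and each one receives a band learned from the earlier ones. We are given a seed $x$, as in [1], and an area budget $A>0$.

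Let $0<\epsilon,\gamma\le1$, and now set $V=480/(\epsilon^2\gamma)$ and $\Lambda=A/V$. Each time point has two *sides*, above and below the seed. For each side we select a half-width $u\in[0,\Lambda]$. The *residual* of the side is $\mathbf 1[\text{miss on this side}]-u/\Lambda$, and its *load* is $\mathbf 1[\text{miss on this side}]+u/\Lambda$. A time is active if the total load of the series before it is below $20V$. At other times we select $u=0$ and define the residual and the load to be zero.

Place knots at $0$ and at $\Lambda(1+\epsilon)^{-j}$ for $0\le j\le\lceil\log_{1+\epsilon}m\rceil$. We use one coordinate for each side and each knot, which makes $d=O(\epsilon^{-1}m\log m)$ coordinates. For a given side, let $\phi(u)\in\mathbb R^d$ hold the weights that express $u$ as a convex combination of two adjacent knots. Let $y_i$ be the sum, over the two sides of time $i$, of the residual times $\phi(u)$. Put $y=\sum_iy_i$ and $H=\sum_iy_iy_i^\top$.

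> **Algorithm 3:** Redraw
>
> 1. $S\leftarrow0$ and $\eta\leftarrow1/(240V)$.
> 2. For each series, set $W\leftarrow\exp(\eta S)$ and proceed as follows.
>    - For each side of each active time $i$, let $\psi(u)=(\sum_{j<i}y_j)^\top W\phi(u)$. If $\psi(0)\le0$, select $u=0$. Otherwise, if $\psi(\Lambda)\ge0$, select $u=\Lambda$. Otherwise select a root of $\psi$.
>    - After the series, update $S\leftarrow S+yy^\top-2H$.

The band depends on the current series only through the times and sides of its misses. So we can draw the whole band in advance, assuming no misses, and redraw it when a miss occurs.

**Proposition 5.** *Run Redraw on any $n$ series, and let $B$ be any fixed band with $s_1(B)\le A$ that contains $x$. All but at most $\gamma(n+d\ln d)$ of the series inside $B$ receive a band with area at most $(1+8\epsilon)A$ and have at most $10V=O(\epsilon^{-2}\gamma^{-1})$ misses.*

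*Proof.* The residual is nonnegative when $u=0$ and nonpositive when $u=\Lambda$. So its product with $\psi(u)$ is never positive, and
$$\operatorname{tr}W(yy^\top-H)=2\sum_i\Big(\sum_{j<i}y_j\Big)^{\!\top}Wy_i\le0.$$
The squared residuals of a series sum to at most its load, which is at most $R=24V$. Hence $\operatorname{tr}H=\|y\|^2\le R$. The matrix $Y=yy^\top-2H$ thus satisfies $\|\eta Y\|\le1$ and $Y^2\preceq2Ryy^\top+8RH$. Since $\eta=1/(10R)$,
$$e^{\eta Y}\preceq\mathrm{Id}+\eta Y+\eta^2Y^2\preceq\mathrm{Id}+1.2\,\eta\,(yy^\top-H).$$
The Golden–Thompson inequality gives $\operatorname{tr}e^{\eta(S+Y)}\le\operatorname{tr}(We^{\eta Y})\le\operatorname{tr}W$. So the trace never exceeds $d$, and $S\preceq(10R\ln d)\,\mathrm{Id}$ at all times.

For $\theta\in[0,1]^d$ we have $\theta^\top H\theta\le2R$. Summing over the series yields
$$\sum(\theta^\top y)^2\le4Rn+10Rd\ln d.$$
Hence at most $\frac\gamma2(n+d\ln d)$ series have $|\theta^\top y|\ge\epsilon V$.

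We apply this bound to two vectors. The first is the all-ones vector. For the second, consider a side on which $B$ has half-width $b$. A knot gets the entry 1 if it has a preceding knot that is at least $b$, and 0 otherwise. Fix a series inside $B$ with $|\theta^\top y|<\epsilon V$ for both vectors.

Let $\theta$ be the second vector, and put $\alpha(u)=\theta^\top\phi(u)\in[0,1]$. If $\alpha(u)>0$, then $u>b$ and the side has no miss. Therefore $\sum u\,\alpha(u)=-\Lambda\theta^\top y\le\epsilon A$, where the sum is over the sides of the active times. If $\alpha(u)<1$, then $u\le(1+\epsilon)^2(b+u_0)$, where $u_0\le\Lambda/m\le\epsilon A/(2m)$ is the smallest positive knot. The area is thus at most
$$\epsilon A+(1+\epsilon)^3A\le(1+8\epsilon)A.$$
The all-ones vector now bounds the number of misses at the active times by $(1+9\epsilon)V\le10V$. The total load is at most $19V$, so all times are active. ∎

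## 8 Related work

Minimum-area bands were studied by Korpela et al. [2], and the approximation guarantees closest to ours are those of Tatti [1], who related the problem to minimum $k$-union. For the latter problem, Chlamtáč et al. [4] gave an $O(n^{1/4+\epsilon})$-approximation. Gollapudi et al. [8] used parametric cuts to obtain a bicriteria guarantee, which loses constant factors in both size and miscoverage. These methods output fixed sets and allow no misses. Our results do not improve their ratios for that task; they show which changes to the task make the ratio equal to 1.

Both of our relaxations have appeared separately. Wolf and Wunderli [5] and Korpela et al. [3] allow a bounded number of misses in a fixed band. The latter paper gives an $(\ell+1)$-approximation for one-sided bands that must accept every series. Zhou et al. [6] construct one-step-ahead bands with simultaneous coverage, building on the method of Gibbs and Candès [7], which also adjusts its intervals according to past misses. Their guarantees concern coverage and do not compare the area with the optimum.

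Gao et al. [9] showed that hardness can be bypassed by leaving the comparison class. For arbitrary distributions they learn ellipsoids whose volume is within a factor of $\exp(\tilde O(\sqrt m))$ of the best ball. Our use of a coverage slack follows their formulation.

Several of our tools are borrowed. Lemma 3 is the boosting loop of multicalibration and outcome indistinguishability [10, 11], and acting optimally on such forecasts is the idea behind omnipredictors [12]. List-decodable mean estimation uses moment bounds and repeated recentering to locate a subpopulation, and it has a similar trade-off between degree and error [13, 14]. The Fourier argument in Section 6 follows Feldman et al. [16]. Redraw combines defensive forecasting [17] with matrix exponential weights [18]. To our knowledge, the new ingredients are the use of monomials in past errors to control all bands at once, and the dichotomy of Lemma 4.

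## 9 Concluding remarks

We showed that the area or the width of the best fixed confidence band can be matched in polynomial time for every distribution. The band must adapt to the past of the series, and it has a number of misses that does not depend on the length of the series. For the area, statistical query algorithms need both relaxations, and our trade-off between time and misses is optimal up to a constant factor in the exponent.

Our results are theoretical. We have not optimized the constants or run experiments, and Redraw is the natural candidate for an empirical study. Two questions remain open. The first is whether the optimal area can be matched exactly by a band that is redrawn only after misses. The second is whether the lower bound for adaptive bands extends to all polynomial-time algorithms under a standard hardness assumption.
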